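# Sharp bounds for a termination criterion for stochastic gradient descent for binary classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baghal, Paquette and Vavasis proposed stopping constant step-size stochastic gradient descent (SGD) on the logistic or hinge loss at the first sample whose margin is at least one. For Gaussian data, they bounded the expected running time under low noise, and proved it finite under high noise when the step-size is small. We give upper and lower bounds for every step-size, noise level and dimension. These also cover the zero-overhead form of the test, whose analysis was left open. For the hinge loss, the bounds match up to universal constants. For the logistic loss, they match outside an explicit regime. Inside that regime the running time is exponential, and we find the order of the exponent. Outside it, the returned classifier has minimax optimal angular error for the number of samples used. As the step-size tends to zero, we obtain the exact constants, and the zero-overhead test is asymptotically efficient.

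## 1 Introduction

A linear classifier is often trained by applying SGD with a constant step-size $\alpha>0$ to

$$\min_{\theta\in\mathbb R^d}\ \mathbb E\,\ell(\xi^T\theta). \tag{1}$$

Here $\xi$ is a feature vector multiplied by its label $\pm1$, and $\ell$ is the logistic or hinge loss. Baghal, Paquette and Vavasis (2020), cited below as BPV, stop the iteration at the first time $T$ at which a new sample has margin at least one. For $\xi\sim N(\mu,\sigma^2I_d)$ and an independent test sample, they prove three results.

- If $\sigma\le0.33\|\mu\|$ (logistic) or $\sigma\le1.25\|\mu\|$ (hinge), then $\mathbb E T$ has an explicit upper bound. That bound is at least of order $\alpha\|\mu\|^2+1/(\alpha\|\mu\|^2)$.
- For larger $\sigma$, $\mathbb ET$ is finite provided that $\alpha$ is at most a constant times $\|\mu\|^2/(\sigma^2(\|\mu\|^2+d\sigma^2))$.
- Every unit vector $v\perp\mu$ satisfies $\mathbb E|v^T\theta_T|\le\sqrt{2/\pi}\,\sigma\alpha\,\mathbb ET$.

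They conjecture that the accuracy guarantee under high noise can be considerably strengthened. They also leave open the analysis of the test used in their experiments, which reuses the training sample. We therefore ask:

> For an arbitrary step-size and noise level, how long does the test take to stop, and how good is the classifier it returns?

**Our contributions.** Put $\nu=\|\mu\|/\sigma$ and $\eta=\alpha\sigma^2$. Define

$$N\asymp 1+\min\left\{\frac1{\eta\nu^2},\ \frac1{\eta\nu\sqrt{\log(e+\frac1{\eta\nu})}},\ \frac1{\eta^2d\log(e+\frac1{\eta^2d})}\right\},\qquad \Lambda=\frac1{\nu^2+\eta d+\sqrt\eta}.$$

The exact definition of $N$ is in (12). The following results hold for both forms of the test.

1. For the hinge loss, $\mathbb ET\asymp N$. For the logistic loss, $c(N+e^{c\Lambda})\le\mathbb ET\le C(N+e^{C\Lambda})$. The constants are universal and the parameters are unrestricted.
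2. Outside the exponential regime, and for $d\ge2$, the expected value of $1-\cos\angle(\theta_T,\mu)$ is of order $\min\{1,d/(N\nu^2)\}$. No procedure with a comparable expected sample size does better. In every regime, the factor $\mathbb ET$ in the third result of BPV can be replaced by a constant times $\sqrt{\mathbb ET}$.
3. As $\alpha\to0$, the running time concentrates at an explicit value and the rescaled error has a $\chi^2$ limit. The zero-overhead test attains the minimax constant.

**Related works.** BPV is the closest work; see also the thesis of Baghal (2021). We know of no later improvement of their bounds, and of no lower bound for this test.

Other stopping rules for SGD are studied by Patel (2020), Aolaritei and Jordan (2025), and Aolaritei et al. (2026). These target stationarity or optimization error. Jahn, Pillaud-Vivien and Schertzer (2026) prove minimax rates for SGD stopped by the discrepancy principle in linear inverse problems. For Gaussian mixtures, Buna, Liu and Rebeschini (2026) prove minimax rates for full-batch gradient descent at an oracle stopping time that depends on the unknown optimal classifier. Mignacco et al. (2020) and Ben Arous, Gheissari and Jagannath (2022) describe high-dimensional limits of SGD on such mixtures. None of these works treats the margin test.

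Like BPV, we use target sets and drift functions, in the tradition of Hajek (1982) and Meyn and Tweedie (2009). We replace their analysis of successive returns to the target set by a bound on the total time spent there.

## 2 Background and preliminaries

The letters $c,C$ denote positive universal constants that may change from line to line. Constants with subscripts are fixed. The relation $X\asymp Y$ means $cY\le X\le CY$. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

**Normal distributions.** Let $z\sim N(0,I_d)$ and $\psi\sim N(0,1)$. Let $\varphi$ and $\Phi$ be the density and distribution function of $\psi$, and put $\Phi^c=1-\Phi$. We use

$$\Phi^c(t)\le e^{-t^2/2}\ \ (t\ge0),\qquad \Phi^c(t)\ge e^{-Ct^2}\ \ (t\ge1),\qquad \log\Phi^c(t)\sim-t^2/2\ \ (t\to\infty), \tag{2}$$

$$\mathbb Ee^{\lambda\|z\|^2}=(1-2\lambda)^{-d/2}\le e^{2\lambda d}\qquad(0\le\lambda\le1/4). \tag{3}$$

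For any $\mu$ we have $\mathbb Ee^{-32\|\mu+z\|^2}\le65^{-d/2}$. Markov's inequality then gives

$$\mathbb P\big(\|\mu+z\|\le\sqrt d/8\big)\le(e/65)^{d/2}<1/4. \tag{4}$$

If $|X|\le r|\psi|$, then $X$ is sub-Gaussian, and

$$\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{C\lambda^2r^2}\qquad(\lambda\in\mathbb R). \tag{5}$$

See Vershynin (2018, Proposition 2.5.2 and Lemma 2.6.8).

**Martingales and stopping times.** Let $\rho$ be a stopping time. If $X_k\ge0$ and $\mathbb E[X_{k+1}\mid\mathcal F_k]\le D^2$ for all $k$, then

$$\mathbb E\max_{1\le k\le\rho}X_k\le\mathbb E\sum_{k=1}^\rho X_k\le D^2\,\mathbb E\rho. \tag{6}$$

We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^v$ with probability at most $e^{-v}$.

## 3 Stopping criterion for stochastic gradient descent

Let $\xi_1,\xi_2,\dots$ be i.i.d. Starting from $\theta_0=0$, SGD applied to (1) takes the steps

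$$\theta_{k+1}=\theta_k+\alpha\,g(\xi_{k+1}^T\theta_k)\,\xi_{k+1}. \tag{7}$$

Here $g(x)=1/(1+e^x)$ for the logistic loss and $g(x)=1_{\{x\le1\}}$ for the hinge loss. In both cases $g$ is nonincreasing, $0\le g\le1$, and $g\ge1/4$ on $(-\infty,1]$. Put $g_0=g(0)$.

**Termination test.** The algorithm returns $\theta_T$, where

$$T=\inf\{k\ge0:\ \hat\xi_k^T\theta_k\ge1\}.$$

In the *independent test*, the $\hat\xi_k$ are further independent samples. In the *zero-overhead test*, $\hat\xi_k=\xi_{k+1}$. Note that $T\ge1$. We write $\bar T=\mathbb E[T+1]$, and we let (7) define $\theta_k$ also for $k>T$.

Let $\mathcal F_k$ be generated by the pairs $(\xi_{j+1},\hat\xi_j)$ with $j<k$. For either test, $\theta_k$ and the event $\{T\ge k\}$ are $\mathcal F_k$-measurable, and the next pair is independent of $\mathcal F_k$. In particular, $T+1$ is a stopping time. We never use independence within a pair, so one proof covers both tests.

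**Assumption 1.** Except in Section 4.5, the samples have law $N(\mu,\sigma^2I_d)$, with $\mu\ne0$ and $\sigma>0$.

Replacing $(\xi,\theta,\alpha)$ by $(\xi/\sigma,\sigma\theta,\eta)$ preserves all margins and angles. In the lemmas and proofs we therefore take $\sigma=1$, $\alpha=\eta$ and $\mu=\nu u$ with $\|u\|=1$.

For a fixed $\theta$ and a new sample $\xi=\mu+z$, put

$$s=\|\theta\|,\quad y=u^T\theta,\quad m=\nu y,\quad x=\xi^T\theta,\quad \theta^+=\theta+\eta g(x)\xi,\quad a=\mathbb Eg(x).$$

A subscript $k$ on $s,y,m$ refers to $\theta_k$. The test succeeds at $\theta$ with probability $h=h(\theta)=\mathbb P(x\ge1)$. We have $h(0)=0$, and for $\theta\ne0$,

$$h=\Phi^c\Big(\frac{1-m}s\Big),\qquad \Phi^c\Big(\frac1s+\nu\Big)\le h\le\Phi^c\Big(\frac1s-\nu\Big). \tag{8}$$

**Optimal classifiers.** The misclassification probability of $\theta$ is $\Phi^c(\nu y/s)$, which is minimized by the positive multiples of $\mu$. We measure accuracy by

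$$A(\theta)=1-\cos\angle(\theta,\mu).$$

The excess misclassification probability is $\mathcal E=\Phi(\nu)-\Phi(\nu-\nu A)\le\nu A$.

Let $K=\{t\mu:t\ge0\}$, let $\Pi$ be the projection onto $K$, and put $W(\theta)=\|\theta-\Pi\theta\|^2$. Considering $y>0$ and $y\le0$ separately gives

$$A\le2W/s^2. \tag{9}$$

**Lemma 1 (Mean update).** There is $b=b(\theta)\ge0$ with $\mathbb E[g(x)z]=-b\theta$. Hence $\mathbb E\theta^+-\theta=\eta(a\mu-b\theta)$. Moreover, $a\ge(1-h)/4$, and:

- for the logistic loss, $b=\mathbb E[g(x)(1-g(x))]\le\min\{a,1/4\}$;
- for the hinge loss, $bs\le\sqrt h$.

*Proof.* The bound on $a$ holds because $g\ge1/4$ on $(-\infty,1]$. At $\theta=0$, take $b=1/4$ (logistic) or $b=0$ (hinge). Otherwise write $x=m+s\psi$ with $\psi=z^T\theta/s$. The part of $z$ orthogonal to $\theta$ is centered and independent of $x$. So the identity holds with $bs=-\mathbb E[\psi g(m+s\psi)]$, which is nonnegative because $g$ is nonincreasing.

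For the logistic loss, Gaussian integration by parts gives $b=-\mathbb Eg'(x)$, and $-g'=g(1-g)$. For the hinge loss, $bs=\mathbb E[\psi1_{\{x>1\}}]\le\sqrt h$ by Cauchy–Schwarz. ∎

## 4 Analysis of stopping criterion

The first lemma says that the success probabilities along a run have expected sum at most one.

**Lemma 2.** We have $\mathbb E\sum_{k\le T}h(\theta_k)\le1$. For $\delta>0$ and $n\ge1$,

$$\mathbb P(T\le n,\ h(\theta_T)\le\delta)\le n\delta,\qquad \mathbb P(T<\infty,\ h(\theta_T)\le\delta)\le\bar T\delta.$$

*Proof.* We have $\mathbb P(T=k\mid\mathcal F_k)=1_{\{T\ge k\}}h(\theta_k)$. Summing over $k$ gives the first claim. The same identity gives $\mathbb P(T=k,\ h(\theta_k)\le\delta)\le\delta\,\mathbb P(T\ge k)$. Sum this over $1\le k\le n$, or over all $k$. ∎

Fix a positive integer cutoff. Let $\rho$ be the minimum of $T+1$ and the cutoff, and put $\tau=\mathbb E\rho$. Our bounds on $\tau$ will not depend on the cutoff, so they pass to $\bar T$ by monotone convergence. For a target set $B$, let $\beta=\mathbb E\#\{k<\rho:\theta_k\in B\}$. Lemma 2 and Cauchy–Schwarz give

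$$\mathbb E\sum_{k<\rho}\sqrt{h(\theta_k)}\le\sqrt\tau,\qquad\text{and}\qquad \beta\le1/\delta\ \text{ if }h\ge\delta\text{ on }B. \tag{10}$$

**Lemma 3 (Drift).** Let $V:\mathbb R^d\to\mathbb R$, let $0\notin B$, and let $D,H,\gamma>0$. Suppose that $\mathbb E(V(\theta^+)-V(\theta))^2\le D^2$ for every $\theta$. Suppose also that every $\theta\notin B$ satisfies

$$V(\theta)\le V(0)+H,\qquad \mathbb EV(\theta^+)-V(\theta)\ge\gamma-D\sqrt{h(\theta)}.$$

Then

$$\gamma\tau\le H+2D\sqrt\tau+(\gamma+2D)\beta,\qquad \tau\le\frac{2H}\gamma+\frac{4D^2}{\gamma^2}+\Big(2+\frac{4D}\gamma\Big)\beta. \tag{11}$$

*Proof.* Let $\Delta_k=V(\theta_{k+1})-V(\theta_k)$. On $B$, its conditional mean is at least $-D$. Summing over $k<\rho$ and using (10),

$$\mathbb EV(\theta_\rho)-V(0)\ge\gamma(\tau-\beta)-D\sqrt\tau-D\beta.$$

Now split the path at the last index $j<\rho$ with $\theta_j\notin B$. This gives

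$$V(\theta_\rho)-V(0)\le H+\max_{k<\rho}|\Delta_k|+\sum_{k<\rho}1_B(\theta_k)|\Delta_k|.$$

By (6), the right side has expectation at most $H+D\sqrt\tau+D\beta$. This proves the first inequality. The second follows from $2D\sqrt\tau\le\gamma\tau/2+2D^2/\gamma$. ∎

We now state the main results. Define

$$F(n)=\eta\Big(n\nu^2+\sqrt{(n^2\nu^2+nd)\log(en)}\Big),\qquad N=\min\{n\in\mathbb N:\ F(n)\ge1\}. \tag{12}$$

The function $F$ is within a factor of $3$ of the largest of

$$\eta n\nu^2,\qquad \eta n\nu\sqrt{\log(en)},\qquad \eta\sqrt{nd\log(en)}. \tag{13}$$

Inverting these three functions gives the expression for $N$ in the introduction.

**Theorem 1 (Running time).** There are universal constants $c,C>0$ and $C_*\ge1$ such that the following hold for all $\alpha,\sigma>0$, $\mu\ne0$, $d\ge1$, and for both tests.

1. For the hinge loss, $cN\le\mathbb ET\le CN$.
2. For the logistic loss, $c(N+e^{c\Lambda})\le\mathbb ET\le C(N+e^{C_*\Lambda})$.
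3. For both losses and all $n\ge1$, $\mathbb P(T\le n)\le C\exp(-c\sqrt{N/n})$.

We call the problem *trapped* if the loss is logistic and $\Lambda>\max\{1,C_*^{-1}\log N\}$. Otherwise we call it *regular*. Thus $\mathbb ET\asymp N$ in the regular regime, and $\log\bar T\asymp\Lambda$ in the trapped regime. The regular regime contains the whole low variance regime of BPV. For fixed $\mu,\sigma,d$, it also contains all sufficiently small step-sizes.

The two losses can behave very differently. Fix $d$, and let $\eta\to0$ with $\nu^2=\sqrt\eta$, a choice that eventually meets the step-size condition of BPV. The hinge loss then needs order $\eta^{-5/4}/\sqrt{\log(1/\eta)}$ iterations on average. The logistic loss needs $\exp(\Theta(\eta^{-1/2}))$.

**Theorem 2 (Angle bound).** For both losses and both tests, the following hold.

1. For all parameters, $\mathbb E\operatorname{dist}(\theta_T,K)^2\le4\alpha^2\sigma^2d\,\bar T$. Every unit vector $v\perp\mu$ satisfies $\mathbb E(v^T\theta_T)^2\le8\alpha^2\sigma^2\bar T$.
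2. In the regular regime, $\mathbb EA(\theta_T)\le C\min\{1,d/(N\nu^2)\}$. If $d\ge2$, then also $\mathbb EA(\theta_T)\ge c\min\{1,d/(N\nu^2)\}$.
3. In the trapped regime, $\mathbb EA(\theta_T)\le C\eta\Lambda(d+\Lambda)$.

The lower bound in part 2 comes from a bound that applies to every method.

**Proposition 1.** Let $d\ge2$, and fix $\sigma$ and $\nu$. Consider a procedure that draws samples until a stopping time and then outputs a nonzero vector $\hat\theta$. Suppose that its expected sample size is at most $\bar n$ whenever $\|\mu\|=\nu\sigma$. Then

$$\sup_{\|\mu\|=\nu\sigma}\mathbb EA(\hat\theta)\ge\frac{d-1}{d-1+2\nu^2\bar n+2\nu\sqrt{d\bar n}}.$$

**Theorem 3 (Small step-size).** Fix $\mu,\sigma$ and $d\ge2$, and put

$$n_\alpha=\frac1{g_0\,\alpha\sigma\|\mu\|\sqrt{2\log(1/\alpha)}}.$$

For both losses and both tests, as $\alpha\to0$,

$$\mathbb E\Big|\frac T{n_\alpha}-1\Big|\to0,\qquad 2\nu^2n_\alpha A(\theta_T)\Rightarrow\chi^2_{d-1},$$

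$$\bar T\,\mathbb EA(\theta_T)\to\frac{d-1}{2\nu^2},\qquad \bar T\,\mathbb E\mathcal E(\theta_T)\to\frac{(d-1)\varphi(\nu)}{2\nu}.$$

The zero-overhead test uses $T+1$ samples. It therefore attains the bound of Proposition 1 asymptotically, including the constant.

### 4.1 Upper bounds, proof of Theorem 1

The iterates leave a neighborhood of the origin either through the drift along $\mu$ or through accumulated noise. We treat the two mechanisms in turn.

**Lemma 4 (Exit along the signal).** Let $R>0$, with $R\le\nu/2$ for the logistic loss. Put $\delta=\Phi^c((1/R-\nu)_+)$. Then

$$\bar T\le C\Big(\frac R{\eta\nu}+\frac1{\nu^2}+\frac1{\delta^2}\Big).$$

Moreover, for both losses,

$$\bar T\le\frac{32}{\eta\nu^2}+1428\qquad\text{if }\nu\ge2. \tag{14}$$

*Proof.* Take $V=y$ and $B=\{y\ge R\}\cup\{h\ge1/2\}$. If $y\ge R$ and $m<1$, then $(1-m)/s\le(1-\nu y)/y\le1/R-\nu$. If $m\ge1$, then $h\ge1/2$. So $h\ge\delta$ on $B$.

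Outside $B$ we have $a\ge1/8$, and the drift of $V$ is $\eta(a\nu-by)$. For the logistic loss, $by\le aR\le a\nu/2$. For the hinge loss, $by\le\sqrt h$. Lemma 3 thus applies with $H=R$, $\gamma=\eta\nu/16$ and $D=\eta\sqrt{1+\nu^2}$. It gives

$$\bar T\le\frac{32R}{\eta\nu}+1024(1+\nu^{-2})+\frac{2+64\sqrt{1+\nu^{-2}}}{\delta}.$$

The first claim follows. For (14), take $R=1/\nu$, so that $\delta=1/2$. ∎

For the next two statements, set

$$\varepsilon_0=10^{-6},\qquad \kappa=\min\{\eta d/R,\sqrt d\},\qquad M=\frac d{\kappa^2}=\max\Big\{1,\frac{R^2}{\eta^2d}\Big\}.$$

**Lemma 5 (Exit through noise).** Let $0<R\le1/2$ and $\nu\le\varepsilon_0\kappa$. For the logistic loss, assume also that $R\le\varepsilon_0\kappa$. Then $\bar T\le C(M+e^{C/R^2})$.

*Proof.* Take $V(\theta)=\sqrt{R^2+s^2}$ and $B=\{s\ge R\}\cup\{h\ge1/2\}$. The function $V$ is convex and $1$-Lipschitz. Since $\nu^2\le d$, we may use $D=\eta\sqrt{2d}$ and $H=R$.

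On the ball $\{s\le2R\}$ we have $\nabla^2V\succeq(R^2/V^3)I\succeq I/(12R)$. Hence, for $s\le R$ and any vector $\Delta$,

$$V(\theta+\Delta)-V(\theta)-\nabla V(\theta)^T\Delta\ge\frac1{24}\min\Big\{\frac{\|\Delta\|^2}R,\ \|\Delta\|\Big\}. \tag{15}$$

For $\|\Delta\|\le R$ this is Taylor's theorem. For larger $\|\Delta\|$ it follows by convexity along the ray.

Let $\theta\notin B$ and $\Delta=\theta^+-\theta$. By (4), with probability at least $1/4$ we have both $x<1$ and $\|\xi\|\ge\sqrt d/8$. On that event $\|\Delta\|\ge\eta\sqrt d/32$. So the right side of (15) has expectation at least $3\varepsilon_0\eta\kappa$. Also,

$$\nabla V(\theta)^T\mathbb E\Delta=\frac{\eta(am-bs^2)}{V(\theta)}\ge-\eta(\nu+bs).$$

Here $bs\le R\le\varepsilon_0\kappa$ for the logistic loss, and $bs\le\sqrt h$ for the hinge loss. Lemma 3 therefore applies with $\gamma=\varepsilon_0\eta\kappa$. Since $R/(\eta\kappa)\le M$, it gives

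$$\tau\le C_1(M+\sqrt M\,\beta). \tag{16}$$

It remains to bound $\beta$. Put $\delta=\Phi^c(2/R)$, and note that $\delta^{-2}\le e^{C/R^2}$. If $\nu\le2$, then (8) gives $h\ge\delta$ on $B$, and (16) finishes the proof.

Suppose that $\nu>2$. We still have $h\ge\delta$ on $B\cap\{m\ge-1\}$. To count visits to $\{m<-1\}$, let $\Delta y=u^T(\theta^+-\theta)$ and use $(y+\Delta y)_-^2\le(y_--\Delta y)^2$. When $y<0$, we have $h\le1/2$, and so $\mathbb E\Delta y\ge\eta\nu/8$. Thus, for every $\theta$,

$$\mathbb E(y+\Delta y)_-^2\le y_-^2-\tfrac14\eta\,m_-+\eta^2(1+\nu^2).$$

Summing over $k<\rho$ gives $\mathbb E\sum_{k<\rho}(m_k)_-\le4\eta(1+\nu^2)\tau\le5\eta\nu^2\tau$. Hence $\beta\le1/\delta+5\eta\nu^2\tau$.

If $5C_1\eta\nu^2\sqrt M\le1/2$, then (16) gives $\tau\le2C_1(M+\sqrt M/\delta)$, as required. Otherwise $1/(\eta\nu^2)\le10C_1\sqrt M$, and (14) gives the result. ∎

**Proposition 2.** Let $c_1=\varepsilon_0/4$ and $0<R\le c_1$. For the logistic loss, assume also that $R^2\le c_1^2(\nu^2+\eta d)$. Then

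$$\bar T\le C\big(G+e^{C_2/R^2}\big),\qquad G=\min\Big\{\frac R{\eta\nu},\frac{R^2}{\eta^2d}\Big\}.$$

*Proof.* Put $w=\max\{\nu,\varepsilon_0\kappa\}$. We first check that $R\le w/2$ for the logistic loss. This is clear if $\kappa=\sqrt d$. Otherwise $\eta d=\kappa R\le wR/\varepsilon_0$, and $w<2R$ would imply $R^2<c_1^2(4+2/\varepsilon_0)R^2<R^2$.

If $\nu<\varepsilon_0\kappa$, apply Lemma 5. Since $R^2/(\eta^2d)\le R/(\eta\kappa)\le R/(\eta\nu)$, we have $M\le1+G$.

If $\nu\ge\varepsilon_0\kappa$, apply Lemma 4, in which $\delta^{-2}\le e^{C/R^2}$. When $\kappa=\eta d/R$, we have $\nu^{-2}\le R/(\varepsilon_0\eta\nu)$ and $R/(\eta\nu)\le G/\varepsilon_0$. When $\kappa=\sqrt d$, we have $R\le\eta\sqrt d$ and $\nu\ge\varepsilon_0\sqrt d$. In that case both $R/(\eta\nu)$ and $\nu^{-2}$ are at most $\varepsilon_0^{-2}$. ∎

*Proof of the upper bounds in Theorem 1.* Let $R$ be the largest radius allowed in Proposition 2 that does not exceed $\sqrt{C_2/\log(eN)}$. Then $e^{C_2/R^2}\le CN$ for the hinge loss. For the logistic loss, $e^{C_2/R^2}\le CN+e^{C/(\nu^2+\eta d)}$.

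At $n=N$, one of the terms in (13) is at least $1/3$. If it is the second or the third, then $G\le CN$. If it is the first and $\nu\le2$, then $G\le2/(\eta\nu^2)\le6N$. If it is the first and $\nu>2$, then (14) gives $\bar T\le CN$ directly. This settles the hinge loss. For the logistic loss it shows that

$$\bar T\le C\big(N+e^{C/(\nu^2+\eta d)}\big).$$

This bound suffices if $\nu^2+\eta d\ge\sqrt\eta$, or if $\eta$ exceeds a small universal constant $\eta_0$. In the remaining case, $\nu\le1$ and $\Lambda\ge1/(2\sqrt\eta)$. It is then enough to prove $\bar T\le e^{C/\sqrt\eta}$.

Set $R=\eta^{1/4}$, $\lambda=128R/\eta$ and $B=\{s\ge R\}$. Let $V(\theta)=f(y)$, where $f(y)=e^{\lambda y}$ for $y\le2R$, and $f$ continues along its tangent line for $y>2R$. Then $f$ is convex and $\lambda e^{2\lambda R}$-Lipschitz.

Let $\theta\notin B$. For $\eta_0$ small, (8) gives $h\le1/40$. The event $\{u^Tz\ge1,\ x<1\}$ then has probability at least $\Phi^c(1)-1/40\ge1/8$. On this event $\Delta y\ge\eta/4$. We also have $\mathbb E\Delta y\ge-\eta R/4$, and $f''\ge\lambda^2f(y)$ on $[y,y+\eta/4]$. By convexity,

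$$\mathbb EV(\theta^+)-V(\theta)\ge f(y)\Big(-\frac{\lambda\eta R}4+\frac{\lambda^2\eta^2}{256}\Big)=32R^2f(y)\ge32R^2e^{-\lambda R}.$$

Apply Lemma 3 with

$$\gamma=32R^2e^{-\lambda R},\qquad H=e^{\lambda R},\qquad D=\sqrt2\,\eta\lambda e^{2\lambda R},\qquad \beta\le1/\Phi^c(1/R+1).$$

Since $\lambda R=128/\sqrt\eta$, each of $1/\gamma$, $H$, $D$ and $\beta$ is at most $e^{C/\sqrt\eta}$. The bound follows from (11). ∎

### 4.2 Lower bounds, proof of Theorem 1

We show that the iterates stay small for a long time. The same argument controls $W_k=W(\theta_k)$, which we need later.

Let $p$ be either $\theta$ or $\theta-\Pi\theta$. In both cases $p^T\theta=\|p\|^2$. Put $Q=\|p+\eta g(x)z\|^2$. For the two choices of $p$, respectively, and any $\epsilon>0$,

$$\|\theta^+\|^2\le(1+\epsilon)Q+(1+1/\epsilon)\eta^2\nu^2,\qquad W(\theta^+)\le Q. \tag{17}$$

The first bound is Young's inequality. The second holds because $\Pi\theta+\eta g(x)\mu\in K$.

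**Lemma 6 (One step).** We have $\mathbb EQ\le\|p\|^2+\eta^2d$. For $0\le\lambda\le1/(8\eta^2)$,

$$\mathbb Ee^{\lambda Q}\le\exp\Big(\lambda(1-2\eta b+C_3\lambda\eta^2)\|p\|^2+2\lambda\eta^2d\Big).$$

*Proof.* We have $Q\le\|p\|^2+2\eta X+\eta^2\|z\|^2$, where $X=g(x)p^Tz$. By Lemma 1, $\mathbb EX=-b\|p\|^2\le0$, which gives the first claim. Since $|X|\le|p^Tz|$, the second follows from Cauchy–Schwarz, (3) and (5). ∎

**Lemma 7 (Confinement).** Let $n\ge1$ be an integer and let $v\ge1$.

1. For both losses,
$$\mathbb P\Big(\max_{k\le n}s_k^2\ge C\eta^2n(n\nu^2+d+v)\Big)\le e^{-v},\qquad \mathbb P\Big(\max_{k\le n}W_k\ge C\eta^2n(d+v)\Big)\le e^{-v}.$$
2. There is a universal $\Lambda_0\ge4$ with the following property. For the logistic loss, if $\Lambda\ge\Lambda_0$ and $\Lambda_0/(4\Lambda)\le r^2\le1$, then
$$\mathbb P\Big(\max_{k\le n}s_k>r\Big)\le ne^{-cr^2/\eta},\qquad \mathbb P\Big(\max_{k\le n}s_k\le1,\ \max_{k\le n}W_k\ge C\eta(d+v)\Big)\le ne^{-v}.$$

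*Proof.* We give the argument for $s_k^2$. For $W_k$, use the second bound in (17), which removes the terms containing $\nu$.

*Part 1.* Take $\epsilon=1/n$ in (17), and put $\lambda_0=c/(n\eta^2)$ with $c$ small. For $0\le\lambda\le\lambda_0$, Lemma 6 gives

$$\mathbb Ee^{\lambda\|\theta^+\|^2}\le\exp\Big(\lambda(1+1/n)^2s^2+\lambda_0\eta^2(2n\nu^2+4d)\Big).$$

Put $\lambda_k=\lambda_0(1+1/n)^{-2k}$. Then $\exp(\lambda_ks_k^2-k\lambda_0\eta^2(2n\nu^2+4d))$ is a supermartingale. Since $\lambda_k\ge\lambda_0/e^2$ for $k\le n$, Ville's inequality gives the claim.

*Part 2.* Here $\nu\le1$ and $\eta\le1$. If $s\le1$, then $|x|\le2$ with probability at least $0.68$. Lemma 1 then gives $b\ge1/20$. Take $\epsilon=\eta/40$ and $\lambda=c/\eta$, with $c$ small enough that $2C_3\lambda\eta^2\le\eta/20$ and $2\lambda\le1/(8\eta^2)$. Since $(1+\epsilon)(1-2\epsilon)\le1-\epsilon$, Lemma 6 and (17) give

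$$\mathbb Ee^{\lambda\|\theta^+\|^2}\le\exp\big((1-\epsilon)\lambda s^2+\epsilon J\big)\quad\text{for }s\le1,\qquad J=C\lambda(\nu^2+\eta d).$$

Let $E_k=\{s_j\le1\text{ for all }j<k\}$ and $q_k=\mathbb E[e^{\lambda s_k^2}1_{E_k}]$. Jensen's inequality gives $q_{k+1}\le q_k^{1-\epsilon}e^{\epsilon J}$. As $q_0=1$, it follows that $q_k\le e^J$ for all $k$.

At the first index $k$ with $s_k>r$, the event $E_k$ holds. Markov's inequality and a union bound give $\mathbb P(\max_{k\le n}s_k>r)\le ne^{J-\lambda r^2}$. Finally, $J\le C\lambda/\Lambda\le\lambda r^2/2$ if $\Lambda_0$ is large enough.

For $W_k$, the corresponding estimate is $\mathbb E[e^{\lambda W_k}1_{E_k}]\le e^{C\lambda\eta d}$. Markov's inequality and a union bound again give the claim. ∎

*Proof of the lower bounds in Theorem 1.* We first show that

$$\mathbb P(T\le n)\le Ce^{-c/F(n)}. \tag{18}$$

We may assume that $F=F(n)$ is below a small universal constant. Put $v=1/F$. By Lemma 7, with probability at least $1-e^{-v}$,

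$$s_k^2\le\frac{CvF^2}{\log(en)}=\frac{CF}{\log(en)}\qquad\text{for all }k\le n.$$

If $\nu\le1$, this also gives $m_k\le C\sqrt F$.

Suppose that $\nu>1$. Let $\bar\psi=n^{-1}\sum_{i\le n}|u^Tz_i|$, where $z_i=\xi_i-\mu$. By Jensen's inequality and (3), $\mathbb Ee^{\bar\psi^2/4}\le\sqrt2$. So $\bar\psi\le2\sqrt v$ with probability at least $1-\sqrt2e^{-v}$. On that event, $m_k\le\eta n\nu(\nu+\bar\psi)\le3\sqrt F$ for all $k\le n$.

In either case, outside an event of probability $3e^{-v}$, we have $m_k\le1/2$ and hence $h(\theta_k)\le(en)^{-c/F}$ for all $k\le n$. Lemma 2 gives

$$\mathbb P(T\le n)\le3e^{-1/F}+n(en)^{-c/F},$$

which proves (18).

The function $F(n)/\sqrt n$ is increasing. For $n<N$, this gives $F(n)\le\sqrt{n/(N-1)}\,F(N-1)\le\sqrt{2n/N}$. Part 3 of the theorem follows, the case $n\ge N$ being trivial. Together with $T\ge1$, it implies $\mathbb ET\ge cN$.

It remains to prove $\mathbb ET\ge ce^{c\Lambda}$ for the logistic loss. We may assume that $\Lambda\ge\Lambda_0$. Take $r^2=\Lambda_0/(4\Lambda)$, so that $r\le1/2$. Since $1/\eta\ge\Lambda^2$, Lemma 7 gives $\mathbb P(\max_{k\le n}s_k>r)\le ne^{-c\Lambda}$. When $s\le r$, (8) gives $h\le\Phi^c(1/(2r))\le e^{-c\Lambda}$. By Lemma 2, $\mathbb P(T\le n)\le2ne^{-c\Lambda}$ for every $n$, and the claim follows. ∎

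### 4.3 Angle bound, proof of Theorem 2

We bound the numerator and the denominator of (9) separately.

**Lemma 8.** For every integer $j\ge0$ and every $L>0$,

$$\mathbb E[W_T1_{\{T\ge j\}}]\le2\,\mathbb E[W_j1_{\{T\ge j\}}]+4\eta^2d\,\mathbb E(T+1-j)_+, \tag{19}$$

$$\mathbb P\Big(s_T<\frac1{\nu+L}\Big)\le\bar Te^{-L^2/2}. \tag{20}$$

*Proof.* Let $Q_{k+1}=\|\theta_k-\Pi\theta_k+\eta g(\xi_{k+1}^T\theta_k)z_{k+1}\|^2$. By (17) and Lemma 6,

$$W_{k+1}\le Q_{k+1},\qquad \mathbb E[Q_{k+1}\mid\mathcal F_k]\le W_k+\eta^2d.$$

On $\{T\ge j\}$, the first inequality gives $Q_{T+1}\le W_j+\sum_{k=j}^T(Q_{k+1}-W_k)$. Optional stopping, with truncation and Fatou's lemma, then yields

$$\mathbb E[Q_{T+1}1_{\{T\ge j\}}]\le\mathbb E[W_j1_{\{T\ge j\}}]+\eta^2d\,\mathbb E(T+1-j)_+.$$

Next, $W_T\le2Q_{T+1}+2\eta^2\|z_{T+1}\|^2$, and

$$\mathbb E[\|z_{T+1}\|^21_{\{T\ge j\}}]\le\sum_{k\ge j}\mathbb E[\|z_{k+1}\|^21_{\{T\ge k\}}]=d\,\mathbb E(T+1-j)_+.$$

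This proves (19). If $s<1/(\nu+L)$, then (8) gives $h\le e^{-L^2/2}$. So (20) follows from Lemma 2. ∎

Combining (9) with $A\le2$ gives, for every $L>0$,

$$A(\theta_T)\le2(\nu+L)^2W_T+2\cdot1_{\{s_T<1/(\nu+L)\}}. \tag{21}$$

*Proof of Proposition 1.* We use the standard von Mises–Fisher posterior. The estimate of its mean below is a Bessel ratio bound of the kind found in Amos (1974); we prove it directly.

Draw $u$ uniformly from the unit sphere. Let $S$ be the sum of the samples observed before the procedure stops, and put $\theta_S=S/\|S\|$ and $k_S=\nu\|S\|$. The posterior density of $u$ is proportional to $e^{\nu u^TS}$. Under the posterior, $t=u^T\theta_S$ has density proportional to $e^{k_St}(1-t^2)^{(d-3)/2}$ on $[-1,1]$. Let $\bar t\ge0$ be its mean. The posterior mean of $u$ is $\bar t\,\theta_S$, so the posterior risk of any output is at least $1-\bar t$.

Integrating the derivative of $e^{k_St}(1-t^2)^{(d-1)/2}$ over $[-1,1]$ gives

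$$(d-1)\bar t=k_S\,\mathbb E[1-t^2\mid S]\le2k_S(1-\bar t).$$

Therefore $1-\bar t\ge(d-1)/(d-1+2k_S)$. Wald's identities give $\mathbb E\|S\|\le\nu\bar n+\sqrt{d\bar n}$. Jensen's inequality now bounds the average risk from below, and hence also the supremum. ∎

*Proof of Theorem 2.* *Part 1.* The first bound is (19) with $j=0$. The law of $\theta_T$ is invariant under orthogonal maps that fix $\mu$. So for $d\ge2$ we have $\mathbb E(v^T\theta_T)^2\le\mathbb EW_T/(d-1)$, which gives the second bound.

*Part 2.* Here $\bar T\le CN$. Suppose first that $N\ge2$. Then $F(N)\le3F(N-1)<3$. Take $L=\nu+2\sqrt{\log(eN)}$ in (21). By part 1 and (20),

$$\mathbb EA(\theta_T)\le C\eta^2dN\big(\nu^2+\log(eN)\big)+\frac{Ce^{-\nu^2/2}}N\le\frac{Cd\,F(N)^2}{N\nu^2}+\frac C{N\nu^2}\le\frac{Cd}{N\nu^2}.$$

Suppose next that $N=1$. By (7), $\theta_T$ is a positive multiple of $\mu+\bar z$, where $\bar z$ is a convex combination of $z_1,\dots,z_T$. Hence

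$$A(\theta_T)=\tfrac12\big\|\theta_T/s_T-u\big\|^2\le2\|\bar z\|^2/\nu^2.$$

By (6), $\mathbb E\|\bar z\|^2\le d\bar T\le Cd$. Since also $A\le2$, the upper bound follows in both cases.

For the lower bound, note that rotating all samples rotates the iterates and leaves $T$ unchanged. So $\bar T$ and $\mathbb EA(\theta_T)$ do not depend on the direction of $\mu$. Either test uses at most $2(T+1)$ samples. Apply Proposition 1 with $\bar n=2\bar T\le CN$, using $2\nu\sqrt{d\bar n}\le d+\nu^2\bar n$.

*Part 3.* Here $\Lambda>1$, so $\nu$, $\eta$ and $\eta d$ are all at most $1$. Thus $1\le F(N)\le3\sqrt\eta\,N^{3/2}$. Since $N\le e^{C_*\Lambda}$, both $1/\eta$ and $\bar T$ are at most $e^{C\Lambda}$. If $\Lambda<\Lambda_0$, then $\eta\ge c$ and the claim is trivial.

Otherwise, let $n=\lceil\bar T/\eta\rceil$, $v=\log(n/\eta)\le C\Lambda$ and $L=\sqrt{2v}$. Each of the following fails with probability at most $C\eta$:

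- $T\le n$, by Markov's inequality;
- $\max_{k\le n}s_k\le1$, by Lemma 7, because $ne^{-c/\eta}\le\eta e^{C\Lambda-c\Lambda^2}$;
- $\max_{k\le n}W_k\le C\eta(d+v)$, by Lemma 7 and the previous item;
- $s_T\ge1/(\nu+L)$, by (20).

When all four hold, (21) gives $A(\theta_T)\le C\eta\Lambda(d+\Lambda)$. The exceptional events contribute at most $C\eta$ to the expectation. ∎

### 4.4 Small step-size, proof of Theorem 3

In this subsection, constants may depend on $\nu$ and $d$. Put $n=\lceil n_\alpha\rceil$ and $r=g_0\eta\nu n$, so that $r\sim1/\sqrt{2\log(1/\eta)}\to0$. Let $S_k=\xi_1+\dots+\xi_k$. A superscript $\perp$ denotes the component orthogonal to $u$.

*Proof of Theorem 3.* *Step 1: the path.* Let $\varrho$ be the first index $k$ with $s_k>Cr$. For $C$ large, Lemma 7 with horizon $2n$ and $v=n\nu^2$ gives $\mathbb P(\varrho\le2n)\to0$. Since $g$ is continuous at $0$, dominated convergence gives

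$$\omega:=\sup_{s\le Cr}\mathbb E\big[(g(x)-g_0)^2(1+\|\xi\|^2)\big]\to0.$$

Put $e_k=\theta_k-\eta g_0S_k$. Its increments have the form $\eta(g(x)-g_0)\xi$, so

$$\mathbb E\max_{k\le\min\{2n,\varrho\}}\|e_k\|\le2n\eta\sqrt\omega=o(r).$$

Kolmogorov's inequality gives $\max_{k\le2n}\|S_k-k\mu\|=O_{\mathbb P}(\sqrt n)$. Therefore

$$\max_{k\le2n}\|\theta_k-(k/n)ru\|=o_{\mathbb P}(r). \tag{22}$$

*Step 2: the running time.* Fix a small $\epsilon>0$. By (22), with probability tending to one, $s_k\le(1-\epsilon)r$ for all $k\le(1-2\epsilon)n$. At such points, (2) and (8) give $h\le\eta^{(1-\epsilon)^{-2}+o(1)}=o(1/n)$. Lemma 2 then gives $\mathbb P(T\le(1-2\epsilon)n)\to0$.

For the upper bound, apply Lemma 3 with $V=y$, $H=(1+\epsilon)r$ and $B=\{s\ge H\}$. Outside $B$, we have $a\to g_0$ and $bs\to0$ uniformly. So we may take $\gamma=(1-\epsilon)g_0\eta\nu$ and $D=O(\eta)$. By (8) and (10),

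$$\beta\le1/\Phi^c(1/H+\nu)=\eta^{-(1+\epsilon)^{-2}+o(1)}=o(n).$$

The first inequality in (11) becomes

$$\bar T\le\frac{1+\epsilon}{1-\epsilon}\,n+O(\sqrt{\bar T})+o(n).$$

As $\epsilon$ is arbitrary, $\limsup\mathbb ET/n\le1$ and $\mathbb E(1-T/n)_+\to0$. Together these give $\mathbb E|T/n-1|\to0$.

*Step 3: the limit law.* An increment of $e_k^\perp$ taken before time $\varrho$ has conditional mean $-\eta b\theta_k^\perp$ and conditional second moment at most $\eta^2\omega$. By Lemma 1 and (8), $b\le1$ at these times once $\eta$ is small. By (17) and Lemma 6, $\mathbb E\|\theta_k^\perp\|\le\sqrt{\mathbb EW_k}\le\eta\sqrt{dk}$.

Up to time $\min\{2n,\varrho\}$, the conditional means therefore contribute $O_{\mathbb P}(\eta^2n^{3/2})$. By Doob's inequality, the martingale part contributes $O_{\mathbb P}(\eta\sqrt{n\omega})$. Both are $o_{\mathbb P}(\eta\sqrt n)$, because $\eta n\to0$ and $\omega\to0$.

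As in Anscombe (1952), the convergence $T/n\to1$ and Kolmogorov's inequality give $S_T^\perp=S_n^\perp+o_{\mathbb P}(\sqrt n)$. Using (22) for $y_T$, we obtain

$$\theta_T^\perp=\eta g_0S_n^\perp+o_{\mathbb P}(\eta\sqrt n),\qquad y_T=\eta g_0\nu n\,(1+o_{\mathbb P}(1)).$$

It follows that $2\nu^2nA(\theta_T)=\|S_n^\perp\|^2/n+o_{\mathbb P}(1)$. The variable $\|S_n^\perp\|^2/n$ has law $\chi^2_{d-1}$.

*Step 4: expectations.* By Lemma 7, the variables $\max_{k\le2n}W_k/(\eta^2n)$ have uniformly exponential tails. By Step 2, $\mathbb P(T\ge2n)\to0$ and $\mathbb E(T+1-2n)_+=o(n)$. So (19) with $j=2n$ gives $\mathbb E[W_T1_{\{T\ge2n\}}]=o(\eta^2n)$. Hence $W_T/(\eta^2n)$ is uniformly integrable as $\eta\to0$.

Take $L=3\sqrt{\log n}$ in (21). Since $(\nu+L)^2=O((\eta n)^{-2})$,

$$nA(\theta_T)\le\frac{CW_T}{\eta^2n}+2n\,1_{\{s_T<1/(\nu+L)\}}.$$

By (20), the last term tends to zero in $L^1$. Thus $nA(\theta_T)$ is uniformly integrable, and its mean tends to $(d-1)/(2\nu^2)$. Finally, $\mathcal E\le\nu A$, and $\mathcal E/A\to\nu\varphi(\nu)$ as $A\to0$. This gives the limit for $\mathcal E$. ∎

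### 4.5 Non-Gaussian data

Lemma 2 does not use normality. Combined with the perceptron argument of Novikoff (1962), it gives a distribution-free bound for the hinge loss.

**Proposition 3.** Let the samples have any law with mean $\mu\ne0$ and $\Gamma^2=\mathbb E\|\xi\|^2<\infty$. For the hinge loss, every $\alpha>0$ and both tests,

$$\bar T\le\frac{4(\alpha^{-1}+\Gamma^2)}{\|\mu\|^2}.$$

*Proof.* We work without rescaling, and put $u=\mu/\|\mu\|$. Since $xg(x)\le1$, we have $\mathbb Es_\rho^2\le(2\alpha+\alpha^2\Gamma^2)\tau$. The drift of $y$ is

$$\alpha\big(\|\mu\|-\mathbb E[u^T\xi\,1_{\{x>1\}}]\big)\ge\alpha\big(\|\mu\|-\Gamma\sqrt h\big).$$

By (10), $\mathbb Ey_\rho\ge\alpha(\|\mu\|\tau-\Gamma\sqrt\tau)$. Since $y_\rho\le s_\rho$, we obtain $\|\mu\|\sqrt\tau\le\Gamma+\sqrt{2/\alpha+\Gamma^2}$. Square this inequality and remove the cutoff. ∎

## 5 Conclusions

In the Gaussian model, both forms of the margin test have finite expected running time for all parameters. In the regular regime, we have determined the running time and, for $d\ge2$, the angular error up to universal constants. The error is optimal for the number of samples used. The logistic loss also has a trapped regime with exponential running time, which the hinge loss avoids.

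Two questions remain in the trapped regime. We determine the exponent of the running time only up to a constant factor, and we prove no lower bound matching part 3 of Theorem 2. Our accuracy results also rely on isotropic noise, under which the optimal classifier points along the mean. We make no accuracy claim for general covariances.
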